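# The Memory Cost of Noise Correlation in Structured Multi-Response Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory is needed to benefit from correlated noise in a linear model with $m$ responses. The alternating estimation (AltEst) procedure of Chen and Banerjee matches the error rate of an oracle that knows the noise covariance, and it stores an $m\times m$ matrix to do so. We show that this storage is unavoidable, even for one unknown coefficient and an arbitrarily long stream of samples. If the covariance is well conditioned and the number of passes times the number of bits is $o(m^2)$, no estimator improves on the worst-case risk of ordinary least squares by any constant factor. For every covariance spectrum, we prove a memory-dependent lower bound for structured parameters, and we give a one-pass variant of AltEst that matches it up to logarithmic factors for sparse and unstructured parameters on long streams. The lower bounds hold even if the true covariance is revealed both before and after the data are read.

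## 1 Introduction

Responses measured on the same subject usually have correlated errors, and a regression that uses this correlation can be far more accurate than one that ignores it [1]. We study the pooled multi-response model

$$y_i=X_i\theta^*+\eta_i,\qquad \eta_i\sim\mathcal N(0,\Sigma_*),\qquad i=1,\dots,n, \tag{1}$$

where $y_i\in\mathbb R^m$, $X_i\in\mathbb R^{m\times p}$, and both $\theta^*$ and $\Sigma_*$ are unknown. Let $d$ denote the complexity of $\theta^*$, for example $p$ without structure or $s\log(ep/s)$ under $s$-sparsity. For an isotropic design and $\operatorname{Tr}\Sigma_*=m$, ignoring the correlation gives squared error of order $d/(nm)$. An oracle that weights by $\Sigma_*^{-1}$ attains $d/(n\operatorname{Tr}\Sigma_*^{-1})$, which can be arbitrarily smaller.

Jain and Tewari [2] showed that alternating minimization recovers this gain up to a logarithmic factor. Chen and Banerjee [3] obtained the oracle rate for general norm structures with AltEst, which alternates between a generalized Dantzig selector and a covariance estimate on fresh samples. They later analyzed alternating minimization without resampling [4]. All these methods keep about $m^2$ numbers describing a nuisance parameter. One might hope to remove this cost, since averaged stochastic gradient descent matches least squares asymptotically without ever forming the *design* covariance [5].

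Known memory lower bounds, surveyed in [6], do not rule this out. For regression, they cover sparse parameters [7], a fixed system of $p$ equations [8], and almost or exactly noiseless recovery [9, 10]. They compare memory with $p$ and are void when $p=1$. Quadratic bounds are also known for detecting a correlated pair of coordinates with the optimal number of samples [11], and for finding an approximate null vector of $m-1$ given vectors [8]. Those tasks concern the correlation itself and a limited number of samples. In (1), the estimator need not report anything about $\Sigma_*$, and the stream may be long enough to determine $\Sigma_*$ many times over.

In this paper, we show that the covariance step cannot be made cheap, and we quantify what a smaller memory can achieve. Consider any estimator that makes $q$ passes with $M$ bits. For bounded condition number and $qM=o(m^2)$, ordinary least squares is optimal, including the leading constant (Theorem 1). For an arbitrary spectrum, $\operatorname{Tr}\Sigma_*^{-1}$ is replaced by an explicit function of the eigenvalues and the memory (Theorems 2 and 3). For instance, suppose half of the eigenvalues equal $\varepsilon$ and half equal $2-\varepsilon$. For large $n$ and $m+p\lesssim M\lesssim m^2$, the best one-pass risk is

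$$\frac{d}{n\,\big(m+M/(m\varepsilon)\big)},$$

up to constants and the word length used to store a number. To our knowledge, these are the first memory lower bounds for exploiting noise correlation in regression.

The proof builds on two earlier ideas. Barnes, Han and Özgür [12] bound the Fisher information of a message through the conditional expectation of the score. Lower bounds for Gap-Hamming and for correlation estimation [13, 14, 15] limit what a short exchange reveals about an inner product. The new step is a decomposition of the score over dyadic time scales. At each scale, the relevant component points in a direction that the data at that scale cannot predict.

Section 2 describes the streaming model and the algorithm. Section 3 states the lower and upper bounds, and Section 4 evaluates them on examples. Proofs are in the supplementary material.

## 2 Streaming Estimation for Multi-Response Models

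Throughout, $m\ge2$, the samples are independent, and $X_i$ has i.i.d. $\mathcal N(0,1)$ entries independent of $\eta_i$. This design satisfies the assumptions of [3]. We write

$$\Sigma_*=U\Lambda U^T,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m),\qquad 0<\lambda_1\le\dots\le\lambda_m,\qquad \sum_j\lambda_j=m,$$

with $U$ orthogonal, and set $\kappa=\lambda_m/\lambda_1$. The trace condition follows from the normalization $\operatorname{Diag}(\Sigma_*)=\mathbf I$ of [3], which Corollary 2 imposes exactly. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\sigma_j(\cdot)$ is the $j$-th largest singular value. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Definition 1 (Streaming Estimator).** A $q$-pass, $M$-bit estimator has a state $S\in\{0,1\}^M$ and free access to an independent random seed $\omega$. On reading sample $i$ in pass $a$, it sets $S\leftarrow f_{a,i}(S,X_i,y_i,\omega)$, where $f_{a,i}$ is any measurable function. Its output is a function of $\omega$ and the final state. For $\Theta\subseteq\mathbb R^p$, the minimax risk over such estimators is

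$$\mathfrak M_{q,M}(\Theta,\Lambda)=\inf_{\hat\theta}\ \sup_{\theta^*\in\Theta,\ U}\ \mathbb E\|\hat\theta-\theta^*\|^2 .$$

The estimator knows $\Lambda$ and $\Theta$, and computation within a step is unrestricted. In finite precision, AltEst with resampling is a one-pass estimator, and $T$ iterations without resampling take $2T$ passes. Our lower bounds hold under two further relaxations:

- **(R1)** The initial state and the output map may depend arbitrarily on $\Sigma_*$.
- **(R2)** The memory limit applies only after even-numbered samples and between passes.

We measure memory in units of $m$, so budget $k$ corresponds to about $k$ response vectors.

**Definition 2 (Information at Budget $k$).** For an integer $1\le k\le m/2$, let $\mathcal D_k=\{k,2k,4k,\dots\}\cap[1,m/2]$. For $r\in\mathcal D_k$, put

$$H_k=\sum_{j\le k}\frac1{\lambda_j},\qquad T_r=\sum_{j\le m-r}\lambda_j,\qquad a_r=\frac kr\cdot\frac{m^2}{T_r},$$

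and define

$$\mathcal I_k=H_k+\max_{r\in\mathcal D_k}a_r,\qquad \bar{\mathcal I}_k=H_k+\Big(\sum_{r\in\mathcal D_k}\sqrt{a_r}\Big)^2 .$$

From the definitions and the Cauchy–Schwarz inequality,

$$m\le\mathcal I_k\le\bar{\mathcal I}_k\le(\log_2m)^2\,\mathcal I_k,\qquad c\,\bar{\mathcal I}_k\le\operatorname{Tr}\Sigma_*^{-1}\le\frac mkH_k. \tag{2}$$

The two terms describe two uses of memory. The term $H_k$ comes from storing the $k$ least noisy directions. The term $a_r$ comes from cancelling the $r$ noisiest directions on a fraction $k/r$ of the response space.

Our algorithm takes the better of the two. For a closed set $\Theta$, a weight $W\succeq0$, a starting point $\theta_0$ and $N$ fresh samples, its coefficient update is

$$\tilde\theta=\theta_0+\frac1{N\operatorname{Tr}W}\sum_{i=1}^NX_i^TW(y_i-X_i\theta_0),\qquad \hat\theta\in\arg\min_{\theta\in\Theta}\|\theta-\tilde\theta\|. \tag{3}$$

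This is a weighted form of the projection estimator of [16]. The subroutine $\mathrm{Quiet}(B,\ell)$, specified in Section D.2, returns $\ell$ orthonormal vectors with small noise variance, supported on the coordinate set $B$.

> **Algorithm 1: Alternating Estimation with Limited Memory**
>
> **Input:** budget $k$, spectrum $\Lambda$, set $\Theta$, and three batches of $\lfloor n/3\rfloor$ samples.
>
> 1. On batch 1, compute $\hat\theta_1$ by (3) with $\theta_0=0$ and $W=\mathbf I$.
> 2. Let $r\in\mathcal D_k$ maximize $a_r$. On batch 2:
>    - If $H_k\ge a_r$, obtain $v_1,\dots,v_k$ from $\mathrm{Quiet}([m],k)$ and set $W=\sum_jv_jv_j^T/\lambda_j$.
>    - Otherwise, put $\ell=\min\{r,\lfloor km/r\rfloor\}$ and $n_g=\max\{1,\lfloor km/(2r^2)\rfloor\}$. Draw $n_g$ disjoint coordinate sets $B$ of size $2r$ uniformly at random, and run $\mathrm{Quiet}(B,\ell)$ on each. Let $W$ project onto the span of the $n_g\ell$ vectors.
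> 3. On batch 3, return the result of (3) with $\theta_0=\hat\theta_1$ and this $W$.

## 3 Statistical Limits for Streaming Estimation

We first bound the information that the memory retains about blocks of samples. We then combine these bounds into minimax lower bounds, and finally analyze Algorithm 1.

For the lower bounds, let $U$ be Haar distributed and write $\eta_i=U\Lambda^{1/2}g_i$, with $g_i$ standard Gaussian. Fix $\theta^*$ and a unit vector $u\in\mathbb R^p$. Put $x_i=X_iu$, $X_i^\perp=X_i(\mathbf I-uu^T)$ and $z_i=\Sigma_*^{-1}\eta_i$. Given $(U,\omega)$, the scores in direction $u$ of the full data and of the final state $S$ are

$$V=\sum_i\langle x_i,z_i\rangle\qquad\text{and}\qquad\bar V=\mathbb E[V\mid U,\omega,S].$$

The full data have Fisher information $\mathbb EV^2=n\operatorname{Tr}\Sigma_*^{-1}$. We will show that $\mathbb E\bar V^2$ can be much smaller.

### 3.1 Information Retained by the Memory

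**Definition 3 (Retained Variance).** Let $x$ be standard Gaussian in $\mathbb R^N$, with law $\gamma$. Let $\mathcal R$ be a finite family of sets of positive measure, some subfamily of which partitions $\mathbb R^N$ up to a null set. With $\mu_R=\mathbb E[x\mid x\in R]$, define

$$\Phi_{\mathcal R}(z)=\inf\Big\{\mathbb EQ(x):\ Q\in L^1(\gamma),\ \ \mathbb E[Q(x)\mid x\in R]\ge\langle\mu_R,z\rangle^2\ \text{ for all }R\in\mathcal R\Big\}.$$

This quantity bounds the variance of $\langle x,z\rangle$ explained by any partition drawn from $\mathcal R$, even a partition chosen with knowledge of $z$.

**Lemma 1.** *The function $\Phi_{\mathcal R}$ is convex, $\Phi_{\mathcal R}(tz)=t^2\Phi_{\mathcal R}(z)$, and $0\le\Phi_{\mathcal R}(z)\le\|z\|^2$. For standard Gaussian $g$,*

$$\mathbb E\,\Phi_{\mathcal R}(g)\le6\log|\mathcal R| .$$

**Remark.** Lemma 1 is a relative of the inequalities in [13, 14, 15], written in a dual form in the spirit of the partition bound [17]. Like [14], its proof uses the second moments of a large set. The dual form is useful because the functions $Q$ can be combined across independent blocks, whatever the number of passes.

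Now cut the stream into consecutive blocks of even length $b$. If necessary, append samples that the estimator ignores, which leaves $\bar V$ unchanged. For a block $J$, let $x_J,E_J,Z_J,G_J\in\mathbb R^{m\times b}$ have columns $x_i,\eta_i,z_i,g_i$, $i\in J$. Let $P_J$ project onto the column span of $E_J$.

Given $(E_J,X_J^\perp,\omega)$, the data in $J$ are a function of $x_J$. Each list of $q$ entry states and $q$ exit states therefore defines a set: those $x_J$ for which, in every pass, the block carries the listed entry state to the listed exit state. Let $\mathcal R_J$ consist of these sets, omitting null sets, and put $\Phi_J=\Phi_{\mathcal R_J}$. Fixing the entry states gives a partition, and $|\mathcal R_J|\le2^{2qM}$. The family $\mathcal R_J$ depends on $U$ only through $E_J$.

Let $\mathcal G$ be generated by $U$, $\omega$ and all $(\eta_i,X_i^\perp)$. Given $\mathcal G$, the $x_i$ are independent standard Gaussian vectors.

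**Lemma 2.** *Let $D_J\in\mathbb R^{m\times b}$ be $\mathcal G$-measurable and square integrable. Put $\bar V_D=\mathbb E[\sum_J\langle x_J,D_J\rangle\mid U,\omega,S]$ and $\varphi(a)=11a^2e^a$. Then*

$$\mathbb E\bar V_D^2\le\sum_J\mathbb E\,\Phi_J(D_J), \tag{4}$$

*and for every real $t$,*

$$\mathbb E\big[e^{t\bar V_D}\mid U,\omega\big]\le\mathbb E\Big[\prod_J\Big(1+t^2\Phi_J(D_J)+\varphi\big(t^2\|D_J\|_F^2\big)\Big)\,\Big|\,U,\omega\Big]. \tag{5}$$

The next lemma treats components orthogonal to a block's own noise. From these, $km$ bits retain no more than the energy of a rank-$k$ part.

**Lemma 3.** *Let $qM\le km$ and $b\le m/4$. Suppose $P_JD_J=0$ and $U^TD_J$ is a function of $g_1,g_2,\dots$. Then*

$$\mathbb E\,\Phi_J(D_J)\le C\,\mathbb E\sum_{j\le k}\sigma_j^2(D_J).$$

The remaining component lies in the span of the block's noise, and we bound its size directly.

**Lemma 4.** *If $4\le b\le m/4$, then*

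$$\mathbb E\|P_JZ_J\|^2\le\frac{Cm^2}{\sum_{j\le m-2b}\lambda_j},\qquad\mathbb E\|P_JZ_J-E_J\|_F^2\le Cb^2\kappa .$$

### 3.2 Lower Bounds for the Coefficient Vector

A single block length, of order $\sqrt{km}$, gives a bound with a sharp constant.

**Theorem 1.** *Let $n\ge m$ and $qM\le km$ for an integer $k\ge1$. If $\Theta$ contains the unit ball of an $s$-dimensional subspace, then*

$$\mathfrak M_{q,M}(\Theta,\Lambda)\ \ge\ \frac{s}{nm\big(1+C\sqrt\kappa\,(k/m)^{1/4}\big)^2+\pi^2s}.$$

**Remark.** By rotation invariance of the design, ordinary least squares has risk $p/(nm-p-1)$ whenever $\operatorname{Tr}\Sigma_*=m$ and $nm>p+1$. It stores $O(p^2)$ numbers. Take $s=p=o(nm)$, bounded $\kappa$, and $m\to\infty$. Theorem 1 then shows that every estimator with $qM=o(m^2)$ has at least $1-o(1)$ times this risk. By (R1), it does not help to know $\Sigma_*$ beforehand and afterwards. The covariance must be available while the samples are read.

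For general spectra, we use all dyadic block lengths together.

**Lemma 5.** *Let $n\ge m$, $1\le k\le m/2$ and $qM\le km$. For every $\theta^*$ and $u$, we have $\mathbb E\bar V^2\le Cn\bar{\mathcal I}_k$. Moreover,*

$$\mathbb E\log\mathbb E\big[e^{t\bar V}\mid U,\omega\big]\le Cn\bar{\mathcal I}_k\,t^2\qquad\text{whenever }t^2\le\frac{c}{m^4\bar{\mathcal I}_k}.$$

The exponential bound controls Kullback–Leibler divergences. This lets us treat arbitrary structures through their packing numbers, and so recover factors such as $\log(ep/s)$.

**Theorem 2.** *Let $n\ge m$, $1\le k\le m/2$ and $qM\le km$.*

*(a) If $\Theta$ contains the unit ball of an $s$-dimensional subspace, then*

$$\mathfrak M_{q,M}(\Theta,\Lambda)\ge\frac{s}{Cn\bar{\mathcal I}_k+\pi^2s}.$$

*(b) Let $d\ge1$, $n\ge m^4d$ and $\delta^2\le cd/(n\bar{\mathcal I}_k)$. If $\Theta$ contains at least $e^d$ points with pairwise distances in $[\delta,4\delta]$, then $\mathfrak M_{q,M}(\Theta,\Lambda)\ge\delta^2/20$.*

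### 3.3 Error Bound for Alternating Estimation with Limited Memory

Here $\Theta$ is a closed subset of the unit ball with at least two points, and $\theta^*\in\Theta$. Define

$$\mathcal A=\Big\{\frac{\theta-\theta^*}{\|\theta-\theta^*\|}:\theta\in\Theta\setminus\{\theta^*\}\Big\},\qquad w(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}\langle a,g\rangle,\qquad\bar w^2=w(\mathcal A)^2+1 .$$

As in [3], the weight enters the error through $\xi^2(W)=\operatorname{Tr}(W\Sigma_*W)/(\operatorname{Tr}W)^2$.

**Lemma 6.** *For fixed $\theta_0$ and nonzero $W\succeq0$, the update (3) satisfies*

$$\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{C\bar w^2\xi^2(W)}N\Big(1+\frac{\|\theta_0-\theta^*\|^2}{\lambda_1}\Big).$$

**Lemma 7.** *Step 2 of Algorithm 1 stores $O(km)$ numbers. If $n\ge C(m/\lambda_1)^9$, there is an event $\mathcal E$, determined by batch 2 and the seed, such that*

$$\mathbb P(\mathcal E)\ge1-n^{-3},\qquad\mathbb E\big[\xi^2(W)\mathbf 1_{\mathcal E}\big]\le C/\mathcal I_k.$$

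**Theorem 3.** *Let $1\le k\le m/2$ and $n\ge C(m/\lambda_1)^9+\bar w^2/\lambda_1^2$. Algorithm 1 can be run in one pass with $O((km+p)\log(np))$ bits so that, for every $U$,*

$$\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{C\bar w^2}{n\,\mathcal I_k}.$$

**Remark.** Suppose $p\le km$ and the packing exponent $d$ is comparable to $\bar w^2$. By (2), Theorems 2 and 3 then agree up to the word length in memory and a factor $O(\log^2m)$ in risk. The latter factor disappears in the examples below. Theorem 3 uses the Gaussian design, known eigenvalues, and a polynomial sample size that we have not optimized. We do not claim that Theorem 2 is tight when the number of passes is large.

## 4 Examples

We evaluate the bounds on two families of spectra.

- **Two levels.** Here $m$ is even and $0<\varepsilon\le1$. Half of the eigenvalues equal $\varepsilon$ and half equal $2-\varepsilon$.
- **Factor noise.** Here $1\le f\le m/4$ and $0<\varepsilon\le1/2$. The smallest $m-f$ eigenvalues equal $\varepsilon$, and the other $f$ are equal to one another.

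**Corollary 1.** *Let $\Theta$ be the set of $s$-sparse vectors in the unit ball, where $1\le s\le p$. Let $d=s\log(ep/s)$, $n\ge C(m/\lambda_1)^9d$ and $1\le k\le m/2$. Every estimator with $qM\le km$ has worst-case risk at least $cd/(n\bar{\mathcal I}_k)$, and Algorithm 1 has risk at most $Cd/(n\mathcal I_k)$. Furthermore,*

$$\mathcal I_k\asymp\bar{\mathcal I}_k\asymp\begin{cases}m+k/\varepsilon&\text{for two levels},\\ m+km/(f\varepsilon)&\text{for factor noise with }k\le f.\end{cases}$$

In both families, $\operatorname{Tr}\Sigma_*^{-1}\asymp m/\varepsilon$. For two levels with $\varepsilon=1/m$, the oracle reduces the risk by a factor of order $m$, whereas $km$ bits reduce it by at most a factor of order $k$. The experiments of [3] use two levels with $\varepsilon=0.2$. There the oracle gains a factor $1/0.36\approx2.8$, and by Theorem 1 none of this gain survives with $o(m^2)$ bits in the worst eigenbasis.

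For factor noise with $k\le f/2$, a weight that treats $k$ eigenvectors separately and all other directions equally has $\xi^{-2}(W)=O(m+k/\varepsilon)$. The coordinate groups in Algorithm 1 improve on this natural choice by a factor of up to $m/f$.

The quadratic barrier also holds under the exact normalization of [3].

**Corollary 2.** *Let $m$ be divisible by 4, $n\ge m$ and $0<\varepsilon\le1$. For every $q$-pass, $M$-bit estimator, there are $\theta^*$ in the unit ball and $\Sigma_*$ with $\operatorname{Diag}(\Sigma_*)=\mathbf I$, $\lambda_{\min}(\Sigma_*)=2\varepsilon/5$ and $\operatorname{Tr}\Sigma_*^{-1}\ge m/(2\varepsilon)$ such that*

$$\mathbb E\|\hat\theta-\theta^*\|^2\ge c\min\left\{1,\ \frac{p}{n\big(m+\frac q\varepsilon(\frac Mm+\log\frac n\varepsilon)\big)}\right\}.$$

---

# Supplementary Material

## A Preliminaries

**Proposition A** ([18, Theorem 5.32 and Corollary 5.35], [19, Proposition A.3]). *Let $G$ be an $r\times b$ standard Gaussian matrix with $2\le b\le r$. Then $\mathbb E\sigma_{\min}(G)\ge\sqrt r-\sqrt b$, $\mathbb E\|G\|^8\le Cr^4$, and for $t\ge1$,*

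$$\mathbb P\Big(\sigma_{\min}(G)^{-1}\ge\frac{e\sqrt r}{r-b+1}\,t\Big)\le t^{-(r-b+1)}.$$

*In particular, $\mathbb E\sigma_{\min}(G)^{-4}\le C/r^2$ if $b\ge4$ and $r\ge2b$.*

**Proposition B** (van Trees inequality [20]). *Let $(P_t)_{|t|\le a}$ be a continuously differentiable family on a finite set, with common support and Fisher information $J(t)$. If $t$ has density $a^{-1}\cos^2(\pi t/(2a))$, every estimator of $t$ has mean squared error at least $1/(\mathbb EJ(t)+\pi^2/a^2)$.*

**Proposition C** (Fano's inequality [21]). *If $K\ge2$ distributions have pairwise Kullback–Leibler divergences at most $\beta$, every test among them has average error at least $1-(\beta+\log2)/\log K$.*

For fixed $(U,\omega)$, the laws of the data under different $\theta^*$ are mutually absolutely continuous, and one may differentiate under the Gaussian integral. Hence the law of $S$ is continuously differentiable in $\theta^*$, has constant support, and has directional score $\bar V$.

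Suppose $\mathbb E\bar V^2\le J_0$ for all $\theta^*$ and $u$, and $\Theta$ contains the unit ball of an $s$-dimensional subspace. In an orthonormal basis of that subspace, give the coordinates independent priors as in Proposition B, with $a=s^{-1/2}$. Apply the proposition to each coordinate, conditionally on the others and on $(U,\omega)$. Jensen's inequality then gives

$$\sup_{\theta^*\in\Theta,\,U}\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac s{J_0+\pi^2s}. \tag{6}$$

Since we condition on $U$, this allows (R1). All our block lengths are even, which allows (R2).

## B Proofs for Section 3.1

### B.1 Proof of Lemma 1

Averaging the constraints over a partition gives $\Phi_{\mathcal R}\ge0$. The choice $Q(x)=\langle x,z\rangle^2$ gives $\Phi_{\mathcal R}(z)\le\|z\|^2$. Convexity and homogeneity follow by combining and rescaling feasible functions.

Let $C_R\succ0$ be the covariance of $x$ given $x\in R$, with eigenvalues $c_1,\dots,c_N$. The conditional law has divergence $\log(1/\gamma(R))$ from $\gamma$. Since the Gaussian maximizes entropy for a given covariance,

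$$2\log\frac1{\gamma(R)}\ge\|\mu_R\|^2+\operatorname{Tr}(C_R-\mathbf I)-\log\det C_R. \tag{7}$$

Define $F_R(z)=z^T(\mathbf I-C_R)z+\log\det C_R$. By the AM–GM inequality,

$$\mathbb Ee^{F_R(g)/4}=\prod_jc_j^{1/4}\Big(\frac{1+c_j}2\Big)^{-1/2}\le1.$$

Therefore $\mathbb E\max_RF_R(g)\le4\log|\mathcal R|$. For fixed $z$, take

$$Q(x)=\langle x,z\rangle^2-\|z\|^2+N-\|x\|^2+2\log\sum_{R\in\mathcal R}\frac{\mathbf 1_R(x)}{\gamma(R)}+\max_RF_R(z).$$

For each $R$, inequality (7) gives

$$\begin{aligned}\mathbb E[Q\mid R]&\ge\langle\mu_R,z\rangle^2+z^T(C_R-\mathbf I)z-\|\mu_R\|^2-\operatorname{Tr}(C_R-\mathbf I)+2\log\frac1{\gamma(R)}+F_R(z)\\&\ge\langle\mu_R,z\rangle^2 .\end{aligned}$$

Thus $Q$ is feasible. Jensen's inequality gives $\mathbb EQ\le2\log|\mathcal R|+\max_RF_R(z)$. Averaging over $z=g$ proves the lemma. ∎

### B.2 Proof of Lemma 2

We may take $Q$ constant on the atoms generated by $\mathcal R_J$. Hence $\Phi_J(D_J)$ is the value of a finite linear program with measurable coefficients, and is itself measurable.

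Let $\Pi$ list the states at all block boundaries in all passes, and condition on $\mathcal G$. Every event $\{\Pi=\pi\}$ of positive probability is a product $\bigcap_J\{x_J\in R_J(\pi)\}$ with $R_J(\pi)\in\mathcal R_J$. Thus the $x_J$ remain independent given $\Pi$. Put

$$Y_J=\langle x_J,D_J\rangle,\qquad\rho_J=\mathbb E[Y_J\mid\mathcal G,\Pi]=\langle\mu_{R_J(\Pi)},D_J\rangle .$$

Since $S$ is part of $\Pi$, the variable $\bar V_D$ is a conditional expectation of $\sum_J\rho_J$. By Jensen's inequality, it suffices to prove both bounds for this sum. Let $Q_J$ be feasible for $\Phi_J(D_J)$.

For $J\ne J'$, conditional independence gives $\mathbb E[\rho_J\rho_{J'}\mid\mathcal G]=\mathbb E[Y_JY_{J'}\mid\mathcal G]=0$. Also, $\rho_J^2\le\mathbb E[Q_J(x_J)\mid\mathcal G,\Pi]$. Averaging over $\Pi$ and taking the infimum over $Q_J$ proves (4).

For (5), we use the inequality $e^a\le1+a+a^2+(e^a-e)_+$, whose last term is convex. Define

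$$f_J=1+tY_J+t^2Q_J(x_J)+(e^{tY_J}-e)_+ .$$

Then $\mathbb E[f_J\mid\mathcal G,\Pi]\ge e^{t\rho_J}>0$. The $f_J$ are independent both given $(\mathcal G,\Pi)$ and given $\mathcal G$, so

$$\mathbb E\Big[\prod_Je^{t\rho_J}\,\Big|\,\mathcal G\Big]\le\mathbb E\Big[\prod_Jf_J\,\Big|\,\mathcal G\Big]=\prod_J\mathbb E[f_J\mid\mathcal G].$$

Finally, if $Y\sim\mathcal N(0,a)$, the Cauchy–Schwarz inequality gives

$$\mathbb E(e^Y-e)_+\le\mathbb E\,Y^4e^Y\le\sqrt{105}\,a^2e^a\le\varphi(a).$$

Taking the infimum over the $Q_J$ proves (5). ∎

### B.3 Proof of Lemma 3

Condition on $\omega$, all $g_i$, all $X_i^\perp$, and $E_J$. This fixes $\Phi=\Phi_J$, and it fixes $U$ on the column span of $\Lambda^{1/2}G_J$. On the orthogonal complement of that span, $U$ is a uniformly random isometry onto $F=\ker P_J$, which has dimension $m-b$. Hence $D_J$ is distributed as $OD$, where $D$ is fixed with columns in $F$ and $O$ is a Haar orthogonal map of $F$.

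We compare $OD$ with a Gaussian matrix, as in [22]. Write $OD\overset{d}{=}\Omega A$, where $\Omega$ is a uniform orthonormal $b$-frame in $F$ and $A$ is a fixed $b\times b$ matrix with $\|A\|=\|D\|$. Let $G$ be a standard Gaussian $m\times b$ matrix, and let $P_F$ project onto $F$. In the polar decomposition

$$P_FG=\Omega\,(G^TP_FG)^{1/2},$$

the first factor is such a frame and is independent of the second. By rotation invariance, the second factor has mean $\beta\mathbf I$. Proposition A gives $\beta\ge\sqrt{m-b}-\sqrt b\ge\sqrt m/3$.

The matrix $P_FGA$ is centered Gaussian with covariance at most $\|A\|^2\mathbf I$. Adding an independent centered Gaussian therefore gives the law of $\|A\|G$. Two applications of Jensen's inequality, followed by Lemma 1 with $\log|\mathcal R_J|\le2km$, yield

$$\mathbb E\Phi(OD)\le\beta^{-2}\,\mathbb E\Phi(P_FGA)\le\beta^{-2}\|D\|^2\,\mathbb E\Phi(G)\le108\,k\|D\|^2. \tag{8}$$

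Now write $D=D'+D''$, where $D'$ is the best rank-$k$ approximation. Both parts have columns in $F$. By Lemma 1 and (8) applied to $D''$,

$$\mathbb E\Phi(OD)\le2\|D'\|_F^2+216\,k\,\sigma_{k+1}^2(D)\le218\sum_{j\le k}\sigma_j^2(D).\qquad∎$$

### B.4 Proof of Lemma 4

Drop the subscript $J$. Since $E^TE=G^T\Lambda G$ and $E^TZ=G^TG$,

$$PZ=E(E^TE)^{-1}G^TG,\qquad PZ-E=E(E^TE)^{-1}G^T(\mathbf I-\Lambda)G. \tag{9}$$

Also, $\|E(E^TE)^{-1}\|^2=1/\lambda_{\min}(G^T\Lambda G)$.

Put $r=2b$, $\lambda_j'=\min\{\lambda_j,\lambda_{m-r+1}\}$ and $T'=\sum_j\lambda_j'$. The numbers $r\lambda_j'/T'$ lie in $[0,1]$ and sum to $r$. They therefore form a convex combination, with weights $\alpha_B$, of indicators of $r$-element sets $B\subseteq[m]$. If $G_B$ denotes the rows of $G$ in $B$, then

$$G^T\Lambda G\succeq\frac{T'}r\sum_B\alpha_BG_B^TG_B.$$

The map $A\mapsto\lambda_{\min}(A)^{-2}$ is convex and decreasing on positive definite matrices. Proposition A thus gives $\mathbb E\lambda_{\min}(G^T\Lambda G)^{-2}\le C/T'^2$. The first claim follows from (9), the Cauchy–Schwarz inequality, $\mathbb E\|G\|^8\le Cm^4$ and $T'\ge\sum_{j\le m-r}\lambda_j$.

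Since $\operatorname{Tr}\Lambda=m$, each entry of $G^T(\mathbf I-\Lambda)G$ is a centered Gaussian polynomial of degree two. Its variance is at most $2\|\mathbf I-\Lambda\|_F^2\le2m\lambda_m$, so by hypercontractivity its fourth moment is at most $C(m\lambda_m)^2$. Therefore

$$\big(\mathbb E\|G^T(\mathbf I-\Lambda)G\|_F^4\big)^{1/2}\le Cb^2m\lambda_m.$$

Proposition A also gives $\big(\mathbb E\lambda_{\min}(G^T\Lambda G)^{-2}\big)^{1/2}\le C/(m\lambda_1)$. The second claim follows from (9) and the Cauchy–Schwarz inequality. ∎

## C Proofs for Section 3.2

### C.1 Proof of Theorem 1

Let $b=4\lceil\sqrt{km}\rceil$, and note that $1/\lambda_1\le\kappa$. If $b>m/4$, then $k\ge cm$, and the bound $\mathbb E\bar V^2\le n\operatorname{Tr}\Sigma_*^{-1}\le nm\kappa$ suffices in (6).

Otherwise, pad the stream to a multiple $n'\le n(1+b/m)$ of $b$, and decompose

$$Z_J=E_J+(P_JZ_J-E_J)+(\mathbf I-P_J)Z_J .$$

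The expected values of $\Phi_J$ at these three terms are bounded as follows:

- The first is at most $\mathbb E\|E_J\|_F^2=bm$, by Lemma 1.
- The second is at most $Cb^2\kappa$, by Lemmas 1 and 4.
- The third is at most $Ck\,\mathbb E\|Z_J\|^2\le Ckm\kappa$, by Lemma 3.

By (4) and the triangle inequality in $L^2$,

$$(\mathbb E\bar V^2)^{1/2}\le\sqrt{n'}\Big(\sqrt m+C\sqrt{b\kappa}+C\sqrt{km\kappa/b}\Big)\le\sqrt{nm}\,\Big(1+C\sqrt\kappa\,(k/m)^{1/4}\Big).$$

Now apply (6). ∎

### C.2 Proof of Lemma 5

**Decomposition.** Suppose first that $16k\le m$. Let $b_l=2^{l+2}k$ for $0\le l\le L$, where $L$ is chosen so that $m/8<b_L\le m/4$. Pad the stream to a multiple of $b_L$, which at most doubles $n$. The blocks of lengths $b_0,\dots,b_L$ are nested. For a block $J$ of level $l<L$, let $J^+$ be its parent.

If sample $i$ lies in the blocks $J_0\subset\dots\subset J_L$, then

$$z_i=P_{J_0}z_i+\sum_{l<L}(P_{J_{l+1}}-P_{J_l})z_i+(\mathbf I-P_{J_L})z_i .$$

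This splits $V$ into sums of the form treated in Lemma 2, each with its own block length. There are three kinds.

*Bottom.* At level $0$, take $D_J=P_JZ_J$. Lemmas 1 and 4 give

$$\mathbb E\Phi_J(D_J)\le b_0\,\mathbb E\|P_JZ_J\|^2\le Cb_0m^2/T_{8k}\le Cb_0a_{8k}.$$

*Intermediate.* At level $l<L$, take $D_J=(P_{J^+}-P_J)Z_J$. This satisfies the hypotheses of Lemma 3, and $\|D_J\|\le\|P_{J^+}Z_{J^+}\|$. With $r=4b_l\in\mathcal D_k$, Lemmas 3 and 4 give

$$\mathbb E\Phi_J(D_J)\le Ckm^2/T_r\le Cb_la_r .$$

*Top.* At level $L$, take $D_J=(\mathbf I-P_J)Z_J$. Its singular values are at most those of $\Lambda^{-1/2}G_J$. Separate the first $k$ rows of this matrix from the rest. The sum of the $k$ largest eigenvalues is subadditive, so

$$\mathbb E\sum_{j\le k}\sigma_j^2(D_J)\le b_LH_k+\frac k{\lambda_k}\mathbb E\|G_J\|^2\le Cb_LH_k.$$

Lemma 3 gives $\mathbb E\Phi_J(D_J)\le Cb_LH_k$.

Split each intermediate sum into two pieces, one containing the first child of each parent and one containing the second. In each piece, set $D_J=0$ on the other blocks. We obtain $\bar V=\sum_{\alpha=1}^K\bar V_\alpha$ with $K\le2\log_2m$. For piece $\alpha$,

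$$\sum_J\mathbb E\Phi_J(D_J)\le Cn\,c_\alpha,\qquad\text{and}\qquad\Big(\sum_\alpha\sqrt{c_\alpha}\Big)^2\le C\bar{\mathcal I}_k, \tag{10}$$

where $c_\alpha$ is the corresponding $a_r$ or $H_k$.

If $16k>m$, use a single piece with $b=4$ and $D_J=Z_J$. Then (10) holds with $c_1=H_k$, because $\operatorname{Tr}\Sigma_*^{-1}\le16H_k$.

**Second moment.** The first claim follows from (4), (10) and the triangle inequality.

**Exponential moment.** Define weights

$$w_\alpha=\frac12\Big(\frac{\sqrt{c_\alpha}}{\sum_\beta\sqrt{c_\beta}}+\frac1K\Big).$$

They sum to one and satisfy $w_\alpha\ge1/(2K)$ and $\sum_\alpha c_\alpha/w_\alpha\le C\bar{\mathcal I}_k$.

Within one piece, the nontrivial factors in (5) involve disjoint sets of samples. They are therefore independent given $(U,\omega)$. Hölder's inequality, (5) and $\log(1+a)\le a$ give

$$\mathbb E\log\mathbb E[e^{t\bar V}\mid U,\omega]\le Cn\bar{\mathcal I}_kt^2+\sum_\alpha w_\alpha\sum_J\mathbb E\,\varphi\big(t^2w_\alpha^{-2}\|Z_J\|_F^2\big).$$

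Here we used $\|D_J\|_F\le\|Z_J\|_F$. The argument of $\varphi$ is $\nu$ times a convex combination of $\chi_1^2$ variables, where by (2)

$$\nu=t^2w_\alpha^{-2}|J|\operatorname{Tr}\Sigma_*^{-1}\le4K^2t^2|J|\,m\,\bar{\mathcal I}_k .$$

Since $|J|\le2m$, the assumption on $t$ gives $\nu\le1/4$. By convexity of $\varphi$ on $[0,\infty)$, each expectation is at most $\mathbb E\varphi(\nu\chi_1^2)\le C\nu^2$. A piece has at most $Cn/|J|$ blocks, and $K^4\le Cm$. The double sum is therefore at most

$$CnK^4m^3t^4\bar{\mathcal I}_k^2\le Cnm^4t^4\bar{\mathcal I}_k^2\le Cn\bar{\mathcal I}_kt^2.\qquad∎$$

### C.3 Proof of Theorem 2

Part (a) follows from Lemma 5 and (6).

For (b), let $\theta$ and $\theta+tu$ be two packing points, with $\|u\|=1$. Then $t^2\le16\delta^2\le16c/(m^4\bar{\mathcal I}_k)$, so Lemma 5 applies if $c$ is small enough.

Fix $(U,\omega)$. For $\tau\in[0,1]$, let $P_\tau$ be the law of $S$ at $\theta+\tau tu$, and let $\bar V_\tau$ be its score in direction $u$. Put

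$$h(\tau)=\mathrm{KL}(P_1\|P_\tau),\qquad\psi(\tau)=\log\mathbb E_{P_\tau}e^{t\bar V_\tau}.$$

The variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$ gives

$$-h'(\tau)=\mathbb E_{P_1}[t\bar V_\tau]\le h(\tau)+\psi(\tau).$$

Since $h(1)=0$, integration yields $h(0)\le\int_0^1e^\tau\psi(\tau)\,d\tau$.

Average over $(U,\omega)$ and apply Lemma 5. The laws of $(U,\omega,S)$ at the two points have divergence at most $Cn\bar{\mathcal I}_k\delta^2\le d/10$, again for small $c$. By Proposition C, any test among the packing points errs with average probability at least $1-1/10-\log2>1/5$.

The test that selects the packing point nearest to $\hat\theta$ errs only if $\|\hat\theta-\theta^*\|\ge\delta/2$. The risk is therefore at least $\delta^2/20$. ∎

## D Proofs for Section 3.3

### D.1 Proof of Lemma 6

Write $\theta^*-\theta_0=tu$ with $\|u\|=1$. Put $x_i=X_iu$ and $e_i=tx_i+\eta_i$. The matrices $X_i^\perp$ are Gaussian and independent of $(x_i,e_i)$. Hence

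$$\tilde\theta-\theta^*\overset d=\zeta u+\sigma(\mathbf I-uu^T)g,\qquad\zeta=\frac{\sum_ix_i^TWe_i}{N\operatorname{Tr}W}-t,\qquad\sigma^2=\frac{\sum_i\|We_i\|^2}{(N\operatorname{Tr}W)^2},$$

where $g$ is standard Gaussian and independent of $(\zeta,\sigma)$. Direct computation gives $\mathbb E\zeta^2\le2\,\mathbb E\sigma^2$ and

$$\mathbb E\sigma^2=\frac{\operatorname{Tr}(W\Sigma_*W)+t^2\operatorname{Tr}(W^2)}{N(\operatorname{Tr}W)^2}\le\frac{\xi^2(W)}N\Big(1+\frac{t^2}{\lambda_1}\Big).$$

Let $F(z)=(\sup_{a\in\mathcal A}\langle a,z\rangle)_+$, which is convex, positively homogeneous and 1-Lipschitz. Expanding $\|\hat\theta-\tilde\theta\|^2\le\|\theta^*-\tilde\theta\|^2$ gives

$$\|\hat\theta-\theta^*\|\le2F(\tilde\theta-\theta^*). \tag{11}$$

Jensen's inequality and the Gaussian Poincaré inequality give $\mathbb EF^2((\mathbf I-uu^T)g)\le\mathbb EF^2(g)\le\bar w^2$. The risk is thus at most $8\,\mathbb E\zeta^2+8\bar w^2\,\mathbb E\sigma^2$. ∎

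### D.2 Proof of Lemma 7

**The subroutine.** We use a noisy power method, as in [23]. The responses are Gaussian with covariance $\Gamma=\Sigma_*+\|\theta^*\|^2\mathbf I\preceq2m\mathbf I$. Put $\chi=m/\lambda_1$ and $\epsilon=1/(16\chi)$.

Suppose $\mathrm{Quiet}(B,\ell)$ has found $v_1,\dots,v_{j-1}$. Let $P$ project onto the vectors supported on $B$ and orthogonal to these. Put $A=P(\mathbf I-\Gamma/(4m))P$. On the range of $P$, its eigenvalues lie in $[1/2,1]$. Let $\mu$ be the largest, with unit eigenvector $v_*$.

For a unit vector $v$ in this range, form $\hat Av$ by averaging $v-y_iy_i^Tv/(4m)$ over fresh samples and applying $P$. Start from each nonzero column of $P$, normalized, and perform $\lceil C\epsilon^{-1}\log m\rceil$ steps $v\leftarrow\hat Av/\|\hat Av\|$. Let $v_j$ be the visited vector with the largest $\|\hat Av\|$.

Let $\mathcal E$ be the event that every product satisfies $\|\hat Av-Av\|\le\epsilon/(4\sqrt m)$. Step 2 seeks at most $m$ vectors, so it computes at most $C\chi^4$ products. We allocate at least $cn/\chi^4$ samples to each. The coordinates of $y_iy_i^Tv/(4m)$ have bounded sub-exponential norm. By Bernstein's inequality [18], every coordinate of every average is accurate to $\epsilon/(8m)\ge c/\chi^2$, except with probability

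$$C\chi^5\exp(-cn/\chi^8)\le n^{-3}.$$

This implies $\mathcal E$, with half of the tolerance left for rounding.

Work on $\mathcal E$. Some coordinate of $v_*$ has magnitude at least $m^{-1/2}$, so one starting vector has $|\langle v,v_*\rangle|\ge m^{-1/2}$. As long as $\|\hat Av\|\le\mu-\epsilon$, each step multiplies this overlap by at least

$$\frac{\mu-\epsilon/4}{\mu-\epsilon}\ge1+\frac{3\epsilon}4.$$

The overlap cannot exceed one, so some visited vector has $\|\hat Av\|>\mu-\epsilon$. Hence $\|Av_j\|\ge\mu-2\epsilon$, and

$$v_j^TAv_j\ge\|Av_j\|^2/\mu\ge\mu-4\epsilon .$$

Thus $v_j^T\Sigma_*v_j$ is within $16m\epsilon=\lambda_1$ of its minimum over unit vectors in the range of $P$. Let $\lambda_j^B$ be the $j$-th smallest eigenvalue of the principal submatrix of $\Sigma_*$ on $B$. By the Courant–Fischer theorem,

$$v_j^T\Sigma_*v_j\le\lambda_j^B+\lambda_1\le2\lambda_j^B. \tag{12}$$

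**The case $H_k\ge a_r$.** Here $\operatorname{Tr}W=H_k$, and (12) gives $\operatorname{Tr}(W\Sigma_*W)\le2H_k$. Hence $\xi^2(W)\le2/H_k$ on $\mathcal E$. The vectors occupy $km$ numbers.

**The case $H_k<a_r$.** Considering $r^2\ge km$ and $r^2<km$ separately, and using $k\le r\le m/2$, we find

$$2rn_g\le m,\qquad\frac{km}{4r}\le n_g\ell\le\frac{km}r .$$

So the groups fit in $[m]$, and the vectors occupy $2rn_g\ell\le2km$ numbers.

Write $\Sigma_*=\Sigma'+\Sigma''$, where $\Sigma''$ is the part belonging to the $r$ largest eigenvalues. Then $\operatorname{Tr}\Sigma'=T_r$. For $|B|=2r$, the submatrix $\Sigma''_{BB}$ vanishes on a subspace of dimension $r$. The variational formula for sums of eigenvalues gives $\sum_{j\le r}\lambda_j^B\le\operatorname{Tr}\Sigma'_{BB}$. By (12), on $\mathcal E$,

$$\operatorname{Tr}(W\Sigma_*W)\le\frac{2\ell}r\sum_B\operatorname{Tr}\Sigma'_{BB}.$$

Over the random groups, the right side has mean $4n_g\ell\,T_r/m$. Since $\operatorname{Tr}W=n_g\ell$,

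$$\mathbb E[\xi^2(W)\mathbf 1_{\mathcal E}]\le\frac{4T_r}{mn_g\ell}\le\frac{16}{a_r}.$$

In both cases the power method needs only $O(m)$ additional numbers, and $\max\{H_k,a_r\}\ge\mathcal I_k/2$. ∎

### D.3 Proof of Theorem 3

Lemma 6 and the sample size condition give $\mathbb E\|\hat\theta_1-\theta^*\|^2\le C\bar w^2/(n\lambda_1)\le C\lambda_1$. The pair $(W,\mathcal E)$ is independent of $\hat\theta_1$, and the loss is always at most 4. Applying Lemma 6 to batch 3, and then Lemma 7, gives

$$\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{C\bar w^2}{n\mathcal I_k}+4n^{-3}.$$

By (2), $\mathcal I_k\le Cm/\lambda_1\le n$, so the last term is absorbed.

It remains to count bits. We store counters and $O(km+p)$ accumulators, namely the normalized sums in (3) and in the power method. We recompute $\hat\theta_1$, the orthonormal vectors and $W$ from these whenever needed, as Definition 1 permits. Keep each accumulator on a grid of mesh $(np)^{-10}$ and range $(np)^{10}$. This takes $O(\log(np))$ bits per number.

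Since $m\le n$ and $\|W\|\le\operatorname{Tr}W$, Gaussian tail bounds show that overflow has probability at most $n^{-3}$. In that case, return any point of $\Theta$. Otherwise, rounding changes each accumulated vector by at most $n^{-8}$. This is within the tolerance reserved in Section D.2. By (11), it adds $O(n^{-16})$ to the bound of Lemma 6, after enlarging the constant. ∎

## E Proofs for Section 4

### E.1 Proof of Corollary 1

The sparse Varshamov–Gilbert construction [21, 24] gives at least $e^{d'}$ vectors that are $s$-sparse, have norm at most 2, and are 1-separated, where $d'=\max\{1,cd\}$. When $d'=1$, zero and the two signs of a coordinate vector suffice. Scale these vectors by $\delta=(cd'/(n\bar{\mathcal I}_k))^{1/2}\le1/2$, and apply Theorem 2(b).

For the upper bound, $\mathcal A$ consists of $2s$-sparse unit vectors, so $\bar w^2\le Cd$ [16]. Theorem 3 applies.

For two levels, $H_k=k/\varepsilon$. If $r\le m/4$, then $a_r\asymp km/r$, and these terms decrease geometrically from order $m$. At most one further $r\in\mathcal D_k$ remains, and it has $a_r\le8k/\varepsilon$. Together with $\mathcal I_k\ge m$, this gives the first formula.

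For factor noise, $H_k=k/\varepsilon$, and $a_r\asymp km/r$ for $r\le f/2$. For $r>f/2$ we have $a_r\le2km/(r\varepsilon)$, with equality up to a constant when $r\ge f$. Since $\mathcal D_k$ meets $[f,2f)$, summing the two geometric series gives the second formula. ∎

### E.2 Proof of Corollary 2

We may assume that the given estimator takes values in the unit ball. From it we build an estimator for $2n$ samples with $m'=m/2$ responses, whose covariance $\Sigma_0$ has the two-level spectrum.

Let $\Delta=5\mathbf I-2\operatorname{Diag}(\Sigma_0)$, whose diagonal entries lie in $[1,5]$. Read independent standard Gaussian vectors $g_i'$ from the seed. Using (R2), combine consecutive samples into

$$X_i'=O\begin{pmatrix}X_{2i-1}\\X_{2i}\end{pmatrix},\qquad y_i'=\sqrt{\tfrac25}\;O\begin{pmatrix}y_{2i-1}\\y_{2i}+\Delta^{1/2}g_i'\end{pmatrix},\qquad O=\frac1{\sqrt2}\begin{pmatrix}\mathbf I&\mathbf I\\\mathbf I&-\mathbf I\end{pmatrix}.$$

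These samples follow (1) with parameter $\sqrt{2/5}\,\theta^*$ and covariance

$$\tfrac25\,O\operatorname{diag}(\Sigma_0,\Sigma_0+\Delta)\,O^T.$$

Both diagonal blocks equal $(2\Sigma_0+\Delta)/5$, so the covariance has unit diagonal. Its smallest eigenvalue is $2\varepsilon/5$, with multiplicity at least $m/4$. It therefore has all the stated properties. Feed these samples to the given estimator and multiply its output by $\sqrt{5/2}$.

By (R1), the initial state can hold $\Delta$ to precision $c_0\varepsilon/n^3$, using $O(m\log(n/\varepsilon))$ extra bits. By Pinsker's inequality, this rounding changes the law of the simulated data by at most $Cc_0\varepsilon/n^2$ in total variation. Since the loss is bounded, it changes the risk by at most $Cc_0\varepsilon/n^2$.

Put $k=\lceil q(M+Cm\log(n/\varepsilon))/m'\rceil$. If $k\le m'/2$, apply Theorem 2(a) and the two-level calculation in Section E.1. Otherwise, apply (6) with the full Fisher information, which is at most $nm/\varepsilon$. In either case, the constructed estimator has worst-case risk at least

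$$c\min\Big\{1,\frac p{n(m+\min\{k,m\}/\varepsilon)}\Big\}\ \ge\ \frac{c\,\varepsilon}{2n^2}.$$

For small enough $c_0$, rounding costs at most half of the left side. The corollary follows. ∎
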